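# Efficient estimation of a hidden diffusion from one unknown noisy sensor

Claude

*Autonomous unpublished manuscript*

**Abstract** An ergodic diffusion $X$ with a parametric generator is observed at times $i\delta$, $i\le N$, through a single scalar sensor. Neither the response of the sensor nor the law of its noise is known, and each observation may be one bit. Assuming $\delta\to0$, $N\delta\to\infty$ and $N\delta^p\to0$ for some $p$, we construct an estimator of the drift parameter which is asymptotically normal at rate $\sqrt{N\delta}$. Its variance is the optimal one for the continuous, noiseless observation of the whole path, up to an isometry of the state space. This holds for smooth increasing responses on the line. In dimension $d\ge2$, it holds for almost every smooth response on a compact manifold, and for almost every smooth localized response on $\mathbb R^d$.

**Keywords:** asymptotic efficiency, contrast function, diffusion process, hidden Markov models, local means, unknown observation kernel.

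## 1. Introduction

Diffusion models are commonly fitted to long records sampled at high frequency, in biology as well as in finance. The instrument which produces such a record adds noise, distorts the scale, and often sees only part of the state. We ask what these three defects cost when the aim is to estimate the dynamics.

Let $X$ be an ergodic solution of
$$dX_t=b(X_t,\kappa)\,dt+\sigma(X_t,\lambda)\,dB_t. \tag{1.1}$$
When the path is observed on $[0,T]$, the maximum likelihood estimator of $\kappa$ converges at rate $\sqrt T$ with optimal variance (Kutoyants (2004)). Kessler (1997) reached the same variance from a scalar sample $(X_{i\delta},i\le N)$, with $T=N\delta$, provided $N\delta^p\to0$ for some $p$.

The usual model for measurement errors is
$$Y_{i\delta}=X_{i\delta}+\rho\,\varepsilon_{i\delta}. \tag{1.2}$$
Gloter and Jacod (2001) studied it on a fixed time interval. For scalar ergodic diffusions and an unknown noise law, Favetto (2010) built contrasts on local means and proved consistency. Asymptotic normality is in Favetto (2016). Nakakita and Uchida (2019) obtained efficient drift estimators when all coordinates are observed, under a sampling condition which implies $N\delta^{3/2}\to0$. These methods need the observation equation, since they rely on a local mean of $Y$ being close to $X$. Favetto (2010) also treats a multiplicative noise, by reducing it to (1.2) with a logarithm.

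Here we drop the observation equation. Given $X$, the observations are independent, with
$$Y_{i\delta}\sim Q(X_{i\delta},\cdot), \tag{1.3}$$
where the kernel $Q$ is unknown. The statistician chooses one bounded real function $\varphi$. Our only assumptions on $Q$ concern the unknown *response*
$$f_0(x)=\int\varphi(y)\,Q(x,dy).$$
The process $X$ may have any dimension and need not be reversible.

Our main result, Theorem 5.1, says that $\kappa$ can be estimated as accurately as if the whole path of $X$ were observed, up to an unknown isometry. Theorem 5.2 shows that this is optimal. For example, take a $d$-dimensional Ornstein–Uhlenbeck process with distinct relaxation rates, and observe one stream of bits whose success probability is a generic unknown bump function of the state. Then all $d$ rates can be estimated with the asymptotic variance of the maximum likelihood estimator based on the $d$ continuous coordinates.

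Earlier work on unknown observation mechanisms goes in three directions.

- Hidden Markov models with nonparametric emissions are identifiable and consistently estimable for finite state spaces (Gassiat et al. (2016), Alexandrovich et al. (2016)) and for additive noise (Gassiat et al. (2020)).
- A scalar Markov process seen without noise through an unknown monotone map can be estimated at the parametric rate (Chen et al. (2009), Bu et al. (2021)).
- Singer and Coifman (2008) and Talmon and Coifman (2013) use local covariances to undo an unknown injective sensor. Garcia et al. (2026) propose a reconstruction of stochastic dynamics from scalar data.

For partially observed diffusions with a specified observation model, see also the consistency theorem of Ekren and Nadtochiy (2024). We know of no earlier efficiency result for (1.3), even in dimension one.

The construction starts from the fact that the quadratic variation of $f_0(X_t)$ reveals a second function of the state, as used in filtering by Joannides and LeGland (1997). Iterating produces $2d+1$ functions which generically locate $X_t$, in the spirit of Takens (1981) and Sauer et al. (1991). Two obstacles separate this from efficiency.

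First, these functions are recovered with errors which may be much larger than $T^{-1/2}$. We iterate the local means of Favetto (2010) and Jacod et al. (2009), with weights that cancel the bias to any order.

Second, they give $X$ only in unknown coordinates. A change of coordinates which is not an isometry alters the quadratic variation, which can be measured with negligible variance. Korn's inequality turns this remark into an exact first-order correction of the score.

Section 2 describes the model. Sections 3 and 4 study the iterated local means and their averages. Section 5 defines the contrasts and states the main theorems. Examples and remarks follow in Sections 6 and 7. Section 8 contains the proofs, and the Appendix lists the classical tools.

## 2. Assumptions and Notations

Let $X$ be the stationary diffusion on a $d$-dimensional space $M$ with generator
$$L_\theta=\tfrac12\operatorname{div}\nabla+b_\theta,\qquad\theta=(\kappa,\lambda)\in\Theta\subset\mathbb R^{d_1}\times\mathbb R^{d_2}. \tag{2.1}$$
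Here $b_\theta$ is a vector field, and $\operatorname{div},\nabla$ refer to a Riemannian metric $g_\lambda$, the inverse of the diffusion matrix. Both $b$ and $g$ are smooth in $(\theta,x)$. The set $\Theta$ is compact and the true value $\theta_0$ is interior to it. A subscript $0$ refers to the true model.

**(A1)** One of the following holds.

- (a) $M=\mathbb R^d$, $d\ge1$, the metric is Euclidean and there is no $\lambda$. Uniformly in $\theta$, all derivatives of $b$ in $(\theta,x)$ have polynomial growth, those of positive order in $x$ alone are bounded, and $\langle b_\theta(x),x\rangle\le-c|x|$ for $|x|\ge1/c$, where $c>0$.
- (b) $M$ is a compact connected manifold without boundary, and $d\ge2$.

**(A2)** $\delta=\delta_N\to0$, $T=N\delta\to\infty$, and $N\delta^p\to0$ for a given integer $p$.

A diffusion coefficient which can be removed by a change of variable is absorbed into $Q$. Thus (a) covers scalar models after the Lamperti transform, and models with an unknown constant diffusion matrix.

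We write $\nu_\theta$ for the invariant law, $P_t$ for the true semigroup, and $\Gamma_\lambda(u,u')=\langle\nabla u,\nabla u'\rangle$. Vector fields and one-forms are identified through the metric. The martingale $\int\langle\omega(X_t),dB_t\rangle$ has bracket $\int|\omega(X_t)|^2dt$. For $\omega=\nabla u$, it is the martingale part of $u(X_t)$.

For a diffeomorphism $\gamma$, the generator of $\gamma(X)$ is given by $(\gamma_*L)u=L(u\circ\gamma)\circ\gamma^{-1}$. Since $Q$ is unknown, $L$ and $\gamma_*L$ cannot be distinguished. Our identifiability assumption is the following.

**(A3)** If $\gamma$ is a diffeomorphism (increasing if $d=1$) with $\gamma_*L_\theta=L_{\theta_0}$, then $\theta=\theta_0$ and $\gamma_*L_{\theta'}=L_{\theta'}$ for all $\theta'\in\Theta$. In case (b), $\operatorname{vol}(g_\lambda)<2\operatorname{vol}(g_{\lambda_0})$ on $\Theta$.

These symmetries form a compact group $\mathfrak G$ of isometries.

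Let $\mathfrak k_\lambda$ be the finite-dimensional space of infinitesimal isometries, or Killing fields, defined by $\operatorname{Lie}_vg_\lambda=0$. Let $\ell^j_\theta$ be the component of $\partial_{\kappa_j}b_\theta$ orthogonal in $L^2(\nu_\theta)$ to the brackets $[b_\theta,v]$, $v\in\mathfrak k_\lambda$. The Gram matrix $I(\theta)$ of the $\ell_\theta^j$ satisfies
$$h^\top I(\theta)h=\min_{v\in\mathfrak k_\lambda}\int\big|h\cdot\partial_\kappa b_\theta+[b_\theta,v]\big|^2d\nu_\theta. \tag{2.2}$$
This is the information on $\kappa$ per unit time when $\lambda$ is known and the path is observed up to an unknown isometry. If $\mathfrak k_\lambda=\{0\}$, it is the Fisher information of the continuous path.

**(A4)** $I(\theta_0)$ is invertible. The space $\mathfrak k_\lambda=\mathfrak k$ does not depend on $\lambda$ near $\lambda_0$. If $h\cdot\partial_\lambda g_{\lambda_0}=\operatorname{Lie}_vg_{\lambda_0}$ for some vector field $v$, then $h=0$.

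The last condition says that $\lambda$ changes the geometry and not merely the coordinates.

For $j\le d_1$, let $\zeta_\theta^j$ be the $j$-th component of $I(\theta)^{-1}\ell_\theta$, with a pseudo-inverse where needed. For $j>d_1$, set $\zeta^j_\theta=0$. By (A3), a Killing field commuting with $b_{\theta_0}$ commutes with every $b_\theta$. The space of brackets therefore has constant dimension near $\theta_0$. Hence $\zeta^j_\theta$ is a combination of the $\partial_{\kappa_i}b_\theta$ and of brackets with fixed fields $v$, with coefficients continuous at $\theta_0$.

Set $n=2d+1$ if $d\ge2$, and $n=1$ if $d=1$. For a function $f$, define
$$U^1=f,\qquad U^{i+1}=\Gamma_\lambda(f,U^i),\qquad U=(U^1,\dots,U^n),$$
$$\Phi=\Phi_{\theta,f}=\big(U,(\Gamma_\lambda(U^i,U^{i'}))_{i,i'\le n}\big)\in\mathbb R^{n'},\qquad n'=n+n^2.$$
We assume that $f_0$ is smooth, that each of its derivatives is bounded, and that one of the following holds.

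**(B1)** $d\ge2$, $f_0>0$, and the critical points of $f_0$ are isolated. On their complement $O$, the map $U_0$ is an immersion, and $U_0(x)\ne U_0(y)$ whenever $x\in O$ and $y\in M\setminus\{x\}$. In case (a), $(1+|x|)f_0(x)$ is bounded.

**(B2)** $d=1$ and $f_0'>0$. We then set $O=\mathbb R$.

In case (b), positivity is obtained by adding a constant to $\varphi$. The geometric part of (B1) is generic.

**Proposition 2.1.** *Let $d\ge2$. There is a finite-dimensional space $E$ of smooth bounded functions, with bounded derivatives, with the following property. If $f>0$ is smooth, and $(1+|x|)f(x)$ is bounded in case (a), then $fe^{\xi}$ satisfies (B1) for Lebesgue almost every $\xi\in E$.*

Assumptions (A1)–(A4), and (B1) or (B2), are in force from now on.

## 3. Small sample properties of iterated local means

Let $\mathcal H_t=\sigma(X_{t'},t'\le t;\ Y_{i\delta},i\delta<t)$. Let $\mathcal P$ be the space of smooth functions whose derivatives of all orders have polynomial growth, so that $\mathcal P=C^\infty(M)$ in case (b). A subset of $\mathcal P$ is *bounded* if the derivatives of each order share a polynomial bound.

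A *local statistic of span* $\tau\in\delta\mathbb N$ is a function $S_0$ of $(Y_{i\delta},0\le i\delta<\tau)$. Its shift by $t\in\delta\mathbb N$ is denoted $S_t$.

We call $u\in\mathcal P$ *readable with exponent* $a\in(0,1]$ if, for every $m\ge1$, there is a local statistic of span $\tau=O(\delta^a)$ such that, for all $q<\infty$,
$$\big\|\mathbb E\big[(S_0-u(X_0))\,w(X_\tau)\mid\mathcal H_0\big]\big\|_{L^q}=O(\delta^m), \tag{3.1}$$
$$\|S_0-u(X_0)\|_{L^q}=O(\delta^a). \tag{3.2}$$
The bound (3.1) must be uniform for $w$ in bounded subsets of $\mathcal P$. It says that the error is nearly centred and nearly uncorrelated with the future. This is what allows iteration.

**Proposition 3.1.** *The response $f_0$ is readable. If $u,u'$ are readable, so are their linear combinations, $uu'$ and $\Gamma_{\lambda_0}(u,u')$. The resulting statistics and exponents do not depend on $(\theta_0,Q)$.*

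To pass from polynomials to smooth functions, we estimate a Taylor polynomial centred at a pilot value. This device is classical in functional estimation (Nemirovski (2000)).

**Corollary 3.1.** *Fix $m=p+1$. There are $a\in(0,1]$ and an integer $K\ge2$, depending only on $(d,p)$, with the following properties. The coordinates of $U_0$ are readable with exponent $a$. For each $k\in C_b^K(\mathbb R^{n'})$, there is a statistic $[k]_t$, linear in $k$ and based on the observations in $[t-\tau,t+\tau)$ with $\tau=O(\delta^a)$, which satisfies (3.1)–(3.2) at time $t$ for $u=k(\Phi_0)$. The bounds are proportional to $\|k\|_{C^K}$.*

## 4. Uniform convergence results

A *test function* is a pair $\psi=(k,\alpha)$, with $k:\mathbb R^{n'}\to\mathbb R$ and $\alpha:\mathbb R^{n'}\to\mathbb R^n$. It stands for the increment $k(\Phi)\,dt+\alpha(\Phi)\cdot dU$. Under $(\theta,f)$, the drift, martingale coefficient and mean of this increment are
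$$G_{\theta,f}\psi=k(\Phi)+\sum_i\alpha_i(\Phi)L_\theta U^i,\qquad\omega_{\theta,f}\psi=\sum_i\alpha_i(\Phi)\nabla U^i,\qquad\mu_{\theta,f}(\psi)=\int G_{\theta,f}\psi\,d\nu_\theta.$$

Let $\Delta=\delta\lceil\delta^{a/2-1}\rceil$, so that $\Delta\sim\delta^{a/2}$. Choose an integer $K'$ with $\Delta^{K'-1}=O(\delta^m)$, and weights satisfying
$$\sum_{l=1}^{K'}c_l\,l^e=\mathbf 1_{\{e=1\}},\qquad 0\le e<K'. \tag{4.1}$$
With $S^i$ the statistic reading $U_0^i$, set
$$Z_t(\psi)=[k]_t+\frac1\Delta\sum_{i=1}^n\sum_{l=1}^{K'}c_l\,[\alpha_i]_t\,S^i_{t+l\Delta}.$$
For an interval $J\subset[0,T]$, let $\hat\mu_J(\psi)$ be the average of $Z_t(\psi)$ over the $k_J$ times $t\in\Delta\mathbb N$ such that $[t-\Delta,t+(K'+1)\Delta]\subset J$.

**Theorem 4.1.** *For $|J|\ge1$ and $\psi\in C^K_b$,*
$$\hat\mu_J(\psi)=\frac1{k_J}\sum_tG_0\psi(X_t)+\frac1{|J|}\int_J\langle\omega_0\psi(X_t),dB_t\rangle+r_J(\psi),$$
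*where $\|r_J(\psi)\|_{L^2}\le C\|\psi\|_{C^K}\sqrt{\Delta/|J|}$. The first term has mean $\mu_0(\psi)$. For every constant $c$, its standard deviation is at most $C|J|^{-1/2}\|G_0\psi-c\|_{L^4(\nu_0)}$.*

Set $s=K+n'$. From now on, test functions belong to the Sobolev space $H^s(\mathbb R^{n'})^{1+n}\subset C_b^K$. Its norm is $\|\cdot\|_s$ and the dual norm is $\|\cdot\|_{-s}$.

**Corollary 4.1.** *For $|J|\ge1$, $\ \mathbb E\|\hat\mu_J-\mu_0\|^2_{-s}\le C/|J|$.*

## 5. Efficient estimation by contrast minimization

### 5.1. The two contrasts

Let $r=3s+4d+n+17$. Let $\|f\|$ be the $C^r_b$ norm, to which $\sup_x(1+|x|)|f(x)|$ is added when $M=\mathbb R^d$ with $d\ge2$. Let $\mathcal F$ be the set of smooth functions with finite norm, required to be nondecreasing if $d=1$. No bound on $\|f_0\|$ is assumed known.

As in Bickel (1982), a negligible part of the sample is set aside. Put
$$J_1=[0,T^{9/10}],\qquad J_2=[T^{9/10}+1,T],\qquad\eta=T^{-2/5}.$$
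The first contrast is $\|\hat\mu_{J_1}-\mu_{\theta,f}\|_{-s}$. Call $(\theta,f)\in\Theta\times\mathcal F$ *admissible* if this contrast is at most $\eta$. Let $\hat R$ be the infimum of $\|f\|$ over admissible pairs, and let $\mathcal C_N$ be the set of admissible pairs with $\|f\|\le\hat R+1$.

The second contrast selects a test function. For the coordinate $\theta^j$, set
$$e_N^j(\psi;\theta,f)=\sqrt T\,|\mu_{\theta,f}(\psi)-\theta^j|+\|G_{\theta,f}\psi-\theta^j\|_{L^4(\nu_\theta)}+\|\omega_{\theta,f}\psi-\zeta^j_\theta\|_{L^2(\nu_\theta)},$$
$$\mathcal E_N^j(\psi)=\sup_{(\theta,f)\in\mathcal C_N}e^j_N(\psi;\theta,f)+\sqrt\Delta\,\|\psi\|_s. \tag{5.1}$$
This convex criterion follows the principle of minimax linear estimation (Donoho (1994)).

Let $\hat\psi^j$ be the first term of a fixed dense sequence of test functions which minimizes (5.1) within $1/N$. Define $\hat\theta_N=(\hat\kappa_N,\hat\lambda_N)$ by
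$$\hat\theta_N^j=\hat\mu_{J_2}(\hat\psi^j). \tag{5.2}$$
If no pair is admissible, set $\hat\theta_N=0$. The extrema over $(\theta,f)$ run over Borel subsets of the Polish space $\Theta\times C^\infty(M)$, so these quantities are universally measurable.

### 5.2. Asymptotic normality

The first proposition gives identification. The second says that a fixed test function can have bias $o(T^{-1/2})$ for all models compatible with the first stage, with almost optimal variance.

**Proposition 5.1.** *Let $(\theta_N,f_N)\in\Theta\times\mathcal F$, with $\|f_N\|$ bounded and $\|\mu_{\theta_N,f_N}-\mu_0\|_{-s}\to0$. Every subsequence has a further subsequence along which $\theta_N\to\theta_0$ and $f_N\to f_0\circ\sigma$ in $C^{r-1}_{\rm loc}$, for some $\sigma\in\mathfrak G$.*

**Proposition 5.2.** *For every $j$, $R<\infty$ and $\epsilon>0$, there is a test function $\psi$ such that*
$$\limsup_N\ \sup\big\{e_N^j(\psi;\theta,f):(\theta,f)\in\Theta\times\mathcal F,\ \|f\|\le R,\ \|\mu_{\theta,f}-\mu_0\|_{-s}\le2\eta\big\}\le\epsilon.$$

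**Theorem 5.1.** *Assume (A1)–(A4), and (B1) or (B2). The estimator (5.2), which does not depend on $Q$, satisfies*
$$\sqrt T(\hat\theta_N^j-\theta_0^j)=\frac1{\sqrt T}\int_0^T\langle\zeta^j_{\theta_0}(X_t),dB_t\rangle+o_P(1). \tag{5.3}$$
*In particular,*
$$\sqrt{N\delta}\,(\hat\kappa_N-\kappa_0)\xrightarrow{\mathcal L}\mathcal N\big(0,I(\theta_0)^{-1}\big),\qquad\sqrt{N\delta}\,(\hat\lambda_N-\lambda_0)\xrightarrow{\mathbb P}0.$$

### 5.3. Link with the continuous observation of the path

For $h\in\mathbb R^{d_1}$ and $v\in\mathfrak k$, let $\sigma_N$ be the flow of $v$ at time $T^{-1/2}$. Let $\mathbb P_{N,h,v}$ be the law of the observations for the parameter $(\kappa_0+h/\sqrt T,\lambda_0)$ and the kernel $Q(\sigma_N(x),\cdot)$.

**Theorem 5.2.** *Let $W\ge0$ be a bounded, continuous, symmetric loss with convex sublevel sets. For any estimators $\tilde\kappa_N$,*
$$\sup_{F\ \mathrm{finite}}\ \liminf_N\ \max_{(h,v)\in F}\mathbb E_{N,h,v}\,W\big(\sqrt T(\tilde\kappa_N-\kappa_0)-h\big)\ \ge\ \int W\,d\mathcal N(0,I(\theta_0)^{-1}).$$
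*Equality holds for $\hat\kappa_N$.*

## 6. Examples

### 6.1. The Ornstein–Uhlenbeck process

The neuronal model fitted in Favetto (2010) becomes, after an affine change of variable,
$$dX_t=-\kappa X_t\,dt+dB_t,$$
where $1/\kappa$ is the membrane time constant. The brackets $[b,v]$ are constants, hence orthogonal to $\partial_\kappa b=-x$. Therefore
$$\sqrt{N\delta}(\hat\kappa_N-\kappa_0)\xrightarrow{\mathcal L}\mathcal N(0,2\kappa_0),$$
as for the continuous path. Condition (B2) holds in both of the following cases.

- $Y=H(X)+\varepsilon$ and $\varphi=\arctan$. Here $H$ is unknown and smooth, with $H'>0$ and bounded derivatives. The law of $\varepsilon$ is arbitrary, and no moment is needed.
- $Y=\mathbf 1_{\{X+\varepsilon>0\}}$ and $\varphi(y)=y$. Here $\varepsilon$ has an unknown smooth positive density with bounded derivatives.

In dimension $d\ge2$, take
$$dX^i_t=-\kappa_iX_t^i\,dt+dB_t^i,\qquad0<\kappa_1<\dots<\kappa_d.$$
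The symmetries are the sign changes, so (A3) holds. The brackets are affine fields whose linear part has zero diagonal. They are orthogonal to the $\partial_{\kappa_i}b$, and so $I^{-1}=\operatorname{diag}(2\kappa_i)$.

Let $Y_{i\delta}$ be a Bernoulli variable with unknown mean $f_0(X_{i\delta})$ satisfying (B1), such as the output of a neuron with an unknown receptive field. Then all the $\kappa_i$ are estimated without any first-order loss.

### 6.2. The hyperbolic diffusion

Let $dZ_t=-\kappa_1Z_t\,dt+\kappa_2\sqrt{1+Z_t^2}\,dB_t$, with $\kappa_1,\kappa_2>0$. The process $X=\kappa_2^{-1}\operatorname{arsinh}Z$ has unit diffusion coefficient and drift
$$b_\kappa(x)=-\Big(\frac{\kappa_1}{\kappa_2}+\frac{\kappa_2}2\Big)\tanh(\kappa_2x).$$
Assumptions (A1) and (A3) hold. The two derivatives $\partial_{\kappa_j}b$ are odd and linearly independent, while $b'$ and $\nu_\kappa$ are even. Under (B2), both parameters are therefore estimated with the Fisher information of the continuous path of $X$.

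### 6.3. Two coupled oscillators

On the torus $(\mathbb R/2\pi\mathbb Z)^2$, consider the irreversible system
$$dX^1=(\kappa_1+\kappa_3\sin(X^2-X^1))\,dt+dB^1,\qquad dX^2=(\kappa_2-\kappa_3\sin(X^2-X^1))\,dt+dB^2,$$
with $\kappa_1>\kappa_2>0$ and $\kappa_3>0$. The only isometries relating two such models are the diagonal translations, so (A3) holds. The brackets are the multiples of $\cos(x^2-x^1)(1,-1)$, a field which is linearly independent of the $\partial_{\kappa_j}b$. Thus (A4) holds. Both frequencies and the coupling are efficiently estimated from one generic unknown sensor.

## 7. Concluding remarks

At high frequency, noise, unknown distortion and partial observation have no first-order cost for the drift parameter, apart from the unknown isometry. Some condition such as (B1) is needed: a sensor which depends on one of two independent coordinates says nothing about the other.

The result is asymptotic. The exponent $a$ given by the proof is very small, and (5.1) is an infinite-dimensional problem, so we make no claim about practical sample sizes. We have not determined the optimal rate for $\lambda$, nor whether the condition $N\delta^p\to0$ can be removed.

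## 8. Proofs

**Proof of Proposition 2.1** Take the polynomials of degree at most $2n+1$. In case (a), multiply them by $e^{-|x|^2}$. In case (b), restrict them to an embedded copy of $M$ in a Euclidean space. The resulting space $E$ realizes arbitrary $n$-jets at any two distinct points.

Put $u=fe^\xi$. The map from $\xi$ to the $n$-jets of $u$ at two distinct points is a submersion. By Sard's theorem, $u$ is a Morse function for almost every $\xi$, so its critical points are isolated.

Let $Z=\nabla u(x)\neq0$ and let $v$ be a unit vector at $x$. The coordinates of $U(x)$ are $u$, $|\nabla u|^2$ and
$$2\nabla^ku(Z,\dots,Z)+\text{a function of the }(k-1)\text{-jet},\qquad2\le k<n.$$
Those of $dU_x(v)$ are $du(v)$ and
$$2\nabla^{k+1}u(v,Z,\dots,Z)+\text{a function of the }k\text{-jet},\qquad1\le k<n.$$
Both systems are triangular in the jet, with nonzero diagonal. Hence the maps
$$(\xi,x,y)\mapsto U(x)-U(y)\quad(y\ne x),\qquad(\xi,x,v)\mapsto dU_x(v)$$
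are submersions into $\mathbb R^n$ where $\nabla u(x)\ne0$. Their zero sets have dimension at most $\dim E+2d-n<\dim E$, and so project to null sets in $E$. □

**Proof of Proposition 3.1** Here $O(\cdot)$ is meant in every $L^q$. Property (3.1) persists when the span is enlarged to any $\tau'\le1$, by Lemma A.1(iii). Call $u$ *roughly readable* if the definition holds with $O(1)$ in (3.2). The statistic $\varphi(Y_0)$, of span $\delta$, shows that $f_0$ is roughly readable.

Let $S,S'$ roughly read $u,u'$ with span $\tau$. For $\tau\le t\le\tau'-\tau$, condition first on $\mathcal H_t$, then use Hölder's inequality and (3.1) twice. This gives
$$\mathbb E[S_0S'_t\,w(X_{\tau'})\mid\mathcal H_0]=\big(u\,P_t(u'P_{\tau'-t}w)\big)(X_0)+O(\delta^m). \tag{8.1}$$
By Lemma A.1(iii), the main term is a smooth function of $t\in[0,\tau']$, and each of its derivatives is $O(1)$.

*Local means.* We show that a roughly readable $u$ is readable. Let $\bar n=\lceil\tau^{-1/2}\rceil$. For a given $m'$, choose weights with
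$$|\pi_i|\le C/\bar n,\qquad\sum_{0\le i<\bar n}\pi_i(i/\bar n)^e=\mathbf 1_{\{e=0\}}\quad(0\le e<m').$$
One can take $\bar n\pi_i$ polynomial in $i/\bar n$, because the associated Gram matrices converge to the invertible Hilbert matrix.

Set $\bar S=\sum_i\pi_iS_{i\tau}$, of span $\tau'=\bar n\tau=O(\delta^{a/2})$. By (3.1) and Taylor's formula,
$$\mathbb E[\bar S\,w(X_{\tau'})\mid\mathcal H_0]=\sum_i\pi_iP_{i\tau}(uP_{\tau'-i\tau}w)(X_0)+O(\delta^m)=(uP_{\tau'}w)(X_0)+O(\delta^m+\tau'^{\,m'}).$$
This is (3.1) for $m'$ large.

The variables $S_{i\tau}-u(X_{i\tau})$ are martingale differences up to $O(\delta^m)$. Burkholder's inequality gives
$$\bar S-u(X_0)=O(\bar n^{-1/2}+\sqrt{\tau'}+\delta^m)=O(\delta^{a/4}).$$
It is therefore enough to prove rough readability in the remaining cases. Linear combinations are immediate.

*Products.* Choose weights with $\sum_{l=1}^{m'}c'_l\,l^e=\mathbf 1_{\{e=0\}}$ for $0\le e<m'$. By (8.1) and Taylor's formula, $\sum_lc'_lS_0S'_{l\tau}$ roughly reads $uu'$ when $m'$ is large.

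*Quadratic variations.* Let $S,S',S''$ read $u,u',uu'$, with a common exponent $a$ and accuracy $\delta^{m+1}$ in (3.1). Take $t_1=\delta\lceil\delta^{a/2-1}\rceil$ and set
$$V_t=S''_t+S''_0-S_0S'_t-S'_0S_t.$$
For $t=lt_1$ with $l\ge1$ fixed, (3.2) gives
$$V_t=(u(X_t)-u(X_0))(u'(X_t)-u'(X_0))+O(\delta^a)=O(t_1).$$

By (8.1), $\mathbb E[V_tw(X_{\tau'})\mid\mathcal H_0]=F(t,X_0)+O(\delta^{m+1})$, where
$$F(t,x)=P_t\big((u-u(x))(u'-u'(x))P_{\tau'-t}w\big)(x).$$
We have $F(0,\cdot)=0$ and $\partial_tF(0,\cdot)=\Gamma_{\lambda_0}(u,u')P_{\tau'}w$. Take weights as in (4.1), with enough nodes. Then $t_1^{-1}\sum_lc_lV_{lt_1}$ is $O(1)$ and satisfies (3.1) for $\Gamma_{\lambda_0}(u,u')$, with span $O(t_1)$. □

**Proof of Corollary 3.1** Let $a_0$ be an exponent for the coordinates of $\Phi_0$. Reading them on the window which ends at $t$ gives an $\mathcal H_t$-measurable pilot
$$\tilde\Phi_t=\Phi_0(X_t)+O(\delta^{a_0/2}).$$
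Choose $K\ge2$ with $a_0K/2\ge m$. Let $a\le a_0$ be an exponent for all monomials in $\Phi_0$ of degree less than $K$.

Expand in monomials the Taylor polynomial of $k$ of degree $K-1$ at $\tilde\Phi_t$. Its coefficients are $\mathcal H_t$-measurable and $O(\|k\|_{C^K})$. Its value at $\Phi_0(X_t)$ is $k(\Phi_0(X_t))+O(\delta^m\|k\|_{C^K})$.

Define $[k]_t$ by replacing each monomial by the statistic which reads it at time $t$. Hölder's inequality gives (3.1) and (3.2). □

**Proof of Theorem 4.1** Normalize $\|\psi\|_{C^K}=1$. Write $\mathsf M_t=\int_0^t\langle\omega_0\psi(X),dB\rangle$ and
$$\xi_t=Z_t(\psi)-G_0\psi(X_t)-\Delta^{-1}\sum_lc_l(\mathsf M_{t+l\Delta}-\mathsf M_t).$$
All spans are $o(\Delta)$. As in (8.1),
$$\mathbb E\big[[\alpha_i]_tS^i_{t+l\Delta}\mid\mathcal H_t\big]=\big(\alpha_i(\Phi_0)P_{l\Delta}U_0^i\big)(X_t)+O(\delta^m).$$
By (4.1), it follows that $\mathbb E[\xi_t\mid\mathcal H_t]=O(\delta^m/\Delta)$. This is $O(\sqrt{\Delta/T})$ by (A2), since $m=p+1$.

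Next we bound $\xi_t$ itself. Replacing the statistics in $Z_t$ by their targets costs $O(\delta^a/\Delta)=O(1)$. Since $\sum c_l=0$, the second term of $Z_t$ then becomes
$$\Delta^{-1}\sum_lc_l\,\alpha(\Phi_0(X_t))\cdot\big(U_0(X_{t+l\Delta})-U_0(X_t)\big).$$
By Itô's formula and isometry, each scalar product here equals $\mathsf M_{t+l\Delta}-\mathsf M_t$ up to $O(\Delta)$ in $L^2$. Thus $\|\xi_t\|_{L^2}\le C$.

The variable $\xi_t$ is $\mathcal H_{t+(K'+1)\Delta}$-measurable. Hence the variables $\xi_t-\mathbb E[\xi_t\mid\mathcal H_t]$ are orthogonal at lags greater than $K'\Delta$. The average of the $\xi_t$ is therefore $O(\sqrt{\Delta/|J|})$ in $L^2$.

In $\sum_t\sum_lc_l(\mathsf M_{t+l\Delta}-\mathsf M_t)$, every increment of length $\Delta$ has total weight $\sum_llc_l=1$, except for a bounded number near the ends of $J$. Also $k_J\Delta=|J|+O(\Delta)$. This proves the expansion. The last assertion follows from stationarity and Lemma A.1(ii). □

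**Proof of Corollary 4.1** Each component of $\hat\mu_J-\mu_0$ is a compactly supported distribution. Apply Theorem 4.1 to the functions $e^{i\xi\cdot z}$. The Fourier transform of each component at $\xi$ then has second moment at most $C(1+|\xi|^2)^K/|J|$. Integrate against $(1+|\xi|^2)^{-s}$. □

In the next proofs, we use that $O$ is connected, has full measure, and is embedded by $U_0$. This is clear under (B2). Under (B1), $U_0$ is a proper injective immersion of $O$ into the open set $\{z^1>0\}\setminus U_0(M\setminus O)$.

**Proof of Proposition 5.1** By the Arzelà–Ascoli theorem, a subsequence converges to some $(\theta,f)$, with $f_N\to f$ in $C^{r-1}_{\rm loc}$. The limit inherits the monotonicity or the decay bound of the $f_N$. By Lemma A.1(i), $\mu_{\theta,f}=\mu_0$. In particular, $\Phi$ under $\nu_\theta$ has the law of $\Phi_0$ under $\nu_0$. We first find an isometry $\gamma$ with $\Phi=\Phi_0\circ\gamma$.

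Let $d=1$. The set $f^{-1}(f_0(\mathbb R))$ is an interval of full measure, hence equals $\mathbb R$. Put $\gamma=f_0^{-1}\circ f$. The law of $(f,f'^2)$ is carried by the curve $\Phi_0(\mathbb R)$, so $f'^2=(f_0'\circ\gamma)^2$. Thus $\gamma'=1$ and $\gamma$ is a translation.

Let $d\ge2$. Since $\nu_\theta$ has full support,
$$\Phi(M)\subset\overline{\Phi_0(M)}\subset\Phi_0(M)\cup\{z^1=0\}.$$
The set $O'=\{f>0\}\setminus U^{-1}(U_0(M\setminus O))$ is open and has full measure. The map $\gamma=U_0^{-1}\circ U:O'\to O$ is $C^2$ and proper, and $\Phi=\Phi_0\circ\gamma$. In particular,
$$\Gamma_\lambda(U^i_0\circ\gamma,U^{i'}_0\circ\gamma)=\Gamma_{\lambda_0}(U_0^i,U_0^{i'})\circ\gamma.$$
The $dU_0^i$ span the cotangent spaces of $O$, so $\gamma$ is a local isometry. Being proper, it is a finite covering of $O$.

In case (a), its restriction to a component of $O'$ is a rigid motion onto $O$. That component is therefore dense, and $\gamma$ extends to $\mathbb R^d$.

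In case (b), the volume condition in (A3) forces degree one. Removing finitely many points does not change distances when $d\ge2$. So $\gamma^{-1}$ extends to a 1-Lipschitz map on $M$, whose image is compact and dense. It follows that $M\setminus O'$ is finite, and hence that $\gamma$ is 1-Lipschitz too. Thus $\gamma$ extends to an isometry of $M$, which is smooth by the Myers–Steenrod theorem.

In every case $\gamma_*\nu_\theta=\nu_0$, and $\gamma_*L_\theta-L_0$ is a vector field. The test functions $(0,\alpha)$ show that this field annihilates $U_0$ on $O$. Hence it vanishes. By (A3), $\theta=\theta_0$ and $\gamma\in\mathfrak G$. □

The proof of Proposition 5.2 needs three lemmas. For $h\in\mathbb R^{d_1+d_2}$ and a vector field $v$, set
$$\mathcal D(h,v)=h\cdot\partial_\theta L_{\theta_0}+[L_0,v],\qquad\mathcal K(h,v)=h\cdot\partial_\theta g_{\lambda_0}-\operatorname{Lie}_vg_0.$$
These are the linearizations of $\gamma_*L_\theta$ and $\gamma_*g_\lambda$ at $(\theta_0,\mathrm{id})$. The second-order coefficient of $\mathcal D$ is $-\frac12\mathcal K$, with indices raised.

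Let $\mathcal T=(\mathbb R^{d_1}\times\{0\})\times\mathfrak k$. On $\mathcal T$, the operator $\mathcal D(h,v)$ is the vector field $h\cdot\partial_\theta b_{\theta_0}+[b_0,v]$. By the definition of $\zeta$,
$$\int\langle\zeta_0^j,\mathcal D(h,v)\rangle\,d\nu_0=h^j,\qquad(h,v)\in\mathcal T. \tag{8.2}$$

A *domain* means a connected open set with smooth boundary and compact closure in $O$. The set $O$ is an increasing union of domains.

**Lemma 8.1.** *If a domain $D$ is large enough, the distributional solutions of $\mathcal K(h,v)=0$ in $D$ are the restrictions of elements of $\mathcal T$.*

**Proof** By (A.1) in the Appendix, the equation expresses all second derivatives of $v$ linearly in $(h,v,\nabla v)$, with smooth coefficients. Solutions are therefore smooth, and are determined by $h$ and the 1-jet of $v$ at one point. The solution spaces are finite-dimensional and decrease as $D$ grows. They stabilize, so that for large $D$ every solution extends to $O$.

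Near a point of $M\setminus O$, the pair $(v,\nabla v)$ solves a linear differential equation along rays and stays bounded. Since $d\ge2$ in this case, $v$ extends as a Lipschitz weak solution, which is again smooth. Now (A4) gives $(h,v)\in\mathcal T$. □

In the next two lemmas, $(\theta_N,f_N)\in\Theta\times\mathcal F$ is a deterministic sequence with
$$\sup_N\|f_N\|<\infty,\qquad\theta_N\to\theta_0,\qquad f_N\to f_0\text{ in }C^{r-1}_{\rm loc},\qquad\|\mu_N-\mu_0\|_{-s}\le2\eta. \tag{8.3}$$
A subscript $N$ refers to this pair.

Fix a smooth submersion $\Pi$ from a tubular neighbourhood of $U_0(O)$ onto $O$, with $\Pi\circ U_0=\mathrm{id}$. Set $\gamma_N=\Pi\circ U_N$. On every domain, $\gamma_N$ is eventually an embedding, is bounded in $C^{r-n+1}$, and tends to the identity in $C^{r-n}$.

For domains $D\Subset D'$, restrict $\gamma_N$ to $D'$ and define on $D$
$$E_N=\gamma_{N*}L_N-L_0,\qquad\rho_N=\frac{d(\gamma_{N*}\nu_N)}{d\nu_0}.$$
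The operator $E_N$ is a section of the bundle of operators of order at most two without constant term. A section $A$ of the dual bundle restricts, on vector fields, to a one-form $\beta_A$.

**Lemma 8.2.** *For each domain $D$, there is a bounded linear map $A\mapsto\psi_A$ from $H_0^s(D)$ to test functions, independent of the sequence (8.3), such that $\mu_0(\psi_A)=0$ and, for large $N$,*
$$G_N\psi_A=\langle A,E_N\rangle\circ\gamma_N,\qquad\omega_N\psi_A=\gamma_N^*\beta_A \tag{8.4}$$
*on $D'$, both left-hand sides being zero outside $D'$. Moreover, with $s_1=d+4$,*
$$\|E_N\|_{H^{s_1}(D)}+\|\rho_N-1\|_{H^{s_1}(D)}=O(\eta^{3/4}). \tag{8.5}$$

**Proof** For large $N$, the distance between $U_0(\bar D)$ and $U_N(M\setminus D')$ exceeds a positive constant which does not depend on the sequence. Under (B2), this follows from monotonicity. Under (B1), it follows on compact sets from injectivity and uniform convergence. Outside a large compact set, $f_N$ is uniformly small, whereas $\min_{\bar D}f_0>0$.

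Choose $\chi\in C_c^\infty(\mathbb R^{n'})$ equal to one near $\Phi_0(\bar D)$ and supported close enough to this set. For large $N$, $\chi(\Phi_N(x))$ vanishes for $x\notin D'$. It equals one when $x\in D'$ and $\gamma_N(x)\in\bar D$.

Let $(y_l)$ list the $U_0^i$ and their pairwise products. At each point of $O$, their 2-jets span all 2-jets modulo constants. We can thus write $\langle A,P\rangle=\sum_lA_l\,Py_l$ for every operator $P$ in the bundle, where the $A_l$ depend linearly on $A$ with smooth coefficients.

Denote points of $\mathbb R^{n'}$ by $(z,\mathsf g)$, with $z\in\mathbb R^n$. Define $\psi_A=(k,\alpha)$ by
$$\alpha_i=\chi\sum_l(A_l\circ\Pi)\,\partial_i(y_l\circ\Pi),$$
$$k=\chi\sum_l(A_l\circ\Pi)\Big(\frac12\sum_{i,i'}\mathsf g_{ii'}\,\partial_i\partial_{i'}(y_l\circ\Pi)-(L_0y_l)\circ\Pi\Big).$$
Since $\Pi$ is a submersion, $\|\psi_A\|_s\le C\|A\|_{H^s}$. The chain rule for $L_N(y_l\circ\Pi\circ U_N)$ gives (8.4). The same computation for the true pair gives $G_0\psi_A=0$. Hence
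$$(\mu_N-\mu_0)(\psi_A)=\mu_N(\psi_A)=\int_D\langle A,E_N\rangle\rho_N\,d\nu_0. \tag{8.6}$$

The densities $\rho_N$ are bounded in $C^{r-n}$ and bounded below. Replacing $A$ by $A/\rho_N$ in (8.6) gives $\|E_N\|_{H^{-s}(D)}=O(\eta)$. Similarly, the test functions $(\chi\cdot u\circ\Pi,0)$, with $u\in H_0^s(D)$, give $\|\rho_N-1\|_{H^{-s}(D)}=O(\eta)$.

Both $E_N$ and $\rho_N$ are bounded in $C^{r-n-1}$, and $r-n-1=3s+4s_1$. Apply these bounds on a larger domain, multiply by a cutoff, and interpolate with weights $3/4$ and $1/4$. This gives (8.5). □

The quantities $\mu_{\theta,f}$ and $e^j_N(\psi;\theta,f)$ do not change when $f$ is replaced by $f\circ\sigma$ with $\sigma\in\mathfrak G$. Indeed, $\sigma$ preserves every $L_\theta$, hence also $\nu_\theta$ and $\zeta_\theta$.

Write $h_N=\theta_N-\theta_0$ and $\gamma_N(x)=\exp_xv_N(x)$, with the exponential map of $g_0$.

**Lemma 8.3.** *Let $D$ be a domain. After replacing $f_N$ by $f_N\circ\sigma_N$ for suitable $\sigma_N\to\mathrm{id}$ in $\mathfrak G$,*
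$$\|E_N-\mathcal D(h_N,v_N)\|_{C^0(D)}=O(\eta^{3/2}).$$

**Proof** Take a domain $D_1\Supset D$ to which Lemma 8.1 applies, and a small ball $B\Subset D$. Choose $\sigma_N$ minimizing
$$\sup_{x\in B}\operatorname{dist}(\gamma_N(\sigma x),x)$$
over a small compact neighbourhood of the identity in $\mathfrak G$. The minimum tends to zero, and an isometry fixing $B$ pointwise is the identity. So $\sigma_N\to\mathrm{id}$. After the replacement, (8.3) still holds, and the identity is a minimizer over a fixed neighbourhood.

Put $\varepsilon_N=|h_N|+\|v_N\|_{H^{s_1}(D_1)}$, which tends to zero. The space $H^{s_1-1}$ is an algebra, and $H^{s_1}\subset C^3$. The tensor $\gamma_N^*g_0$ is a smooth function of $(x,v_N,\nabla v_N)$. Taylor's formula gives
$$g_{\lambda_N}-\gamma_N^*g_0=\mathcal K(h_N,v_N)+O(\varepsilon_N^2)\quad\text{in }H^{s_1-1}(D_1).$$
By (8.5) on a larger domain, the left side is $O(\eta^{3/4})$.

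In local coordinates, the coefficients of $E_N$ at $\gamma_N(x)$ are smooth functions of $x$, $h_N$ and the 2-jet of $v_N$ at $x$. Therefore
$$E_N(\gamma_N(x))=\mathcal D(h_N,v_N)(x)+O(\varepsilon_N^2),\qquad x\in D_1. \tag{8.7}$$
Combining these facts with (8.5),
$$\|\mathcal K(h_N,v_N)\|_{H^{s_1-1}(D_1)}+\|\mathcal D(h_N,v_N)\|_{C^0(D_1)}\le C(\eta^{3/4}+\varepsilon_N^2).$$

By Lemma A.2, the operator $(\mathcal K,\mathcal D)$ has closed range for these norms. By Lemma 8.1 and (8.2), its kernel consists of the pairs $(0,v)$ with $v\in\mathfrak k$ and $[L_0,v]=0$. The flows of these fields lie in $\mathfrak G$. If $\bar v_N$ is the orthogonal projection of $v_N$ on this kernel, then
$$|h_N|+\|v_N-\bar v_N\|_{H^{s_1}(D_1)}\le C(\eta^{3/4}+\varepsilon_N^2).$$

Compare the identity with the time-one flow of $-\bar v_N$. Minimality gives
$$\|v_N\|_{C^0(B)}\le\|v_N-\bar v_N\|_{C^0(B)}+C\varepsilon_N^2.$$
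Since $\|\cdot\|_{C^0(B)}$ is a norm on the finite-dimensional kernel, we obtain $\varepsilon_N\le C(\eta^{3/4}+\varepsilon_N^2)$. Thus $\varepsilon_N=O(\eta^{3/4})$.

Finally, $\mathcal D(h_N,v_N)$ is $O(\varepsilon_N)$ in $C^1(D_1)$. So $x$ may be replaced by $\gamma_N(x)$ on the right side of (8.7). As $D\subset\gamma_N(D_1)$ for large $N$, the lemma follows. □

**Proof of Proposition 5.2** Condition (8.2) consists of finitely many continuous linear constraints in $L^2(\nu_0)$. Smooth forms with compact support in $O$ are dense in that space. Hence there is such a form $\beta$ which satisfies (8.2) in place of $\zeta_0^j$, with
$$\|\beta-\zeta_0^j\|_{L^2(\nu_0)}\le\epsilon.$$
Take a domain $D$ containing its support, to which Lemma 8.1 applies.

Split second-order operators into a Hessian part and a vector field, using the connection of $g_0$. Let $\mathcal D^{(1)}$ be the vector field part of $\mathcal D$. The functional
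$$(h,v)\longmapsto h^j-\int\langle\beta,\mathcal D^{(1)}(h,v)\rangle\,d\nu_0$$
is continuous on $\mathbb R^{d_1+d_2}\times H^{-s}(D)$. It vanishes on the kernel of $\mathcal K$, by Lemma 8.1.

By Lemma A.2, $\mathcal K$ has closed range in $H^{-s-1}(D)$. The functional therefore equals $\int\langle S,\mathcal K(h,v)\rangle\,d\nu_0$ for some symmetric tensor $S\in H_0^{s+1}(D)$.

Since $\mathcal K$ is the Hessian part of $\mathcal D$ up to a fixed isomorphism, the pair $(\beta,S)$ defines a section $A\in H^s_0(D)$ with $\beta_A=\beta$ and
$$\int_D\langle A,\mathcal D(h,v)\rangle\,d\nu_0=h^j\qquad\text{for all }(h,v). \tag{8.8}$$

The ranges of the $\Phi_{\theta,f}$ with $\|f\|\le R$ lie in one ball. Let $\chi_1\in C_c^\infty$ equal one on that ball, and set
$$\psi=\psi_A+(\theta_0^j\chi_1,0).$$

Consider any sequence of pairs satisfying the constraints of the proposition. By Proposition 5.1 and invariance under $\mathfrak G$, we may pass to a subsequence and assume (8.3) and the conclusion of Lemma 8.3. Then (8.5), (8.6) and (8.8) give
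$$\mu_N(\psi)-\theta_N^j=\int_D\langle A,E_N\rangle\rho_N\,d\nu_0-h_N^j=O(\eta^{3/2})=O(T^{-3/5}).$$
So the first term of $e^j_N$ tends to zero.

By (8.4) and (8.5), $G_N\psi-\theta_N^j\to0$ uniformly. Also $\omega_N\psi\to\beta$ uniformly, with supports in a fixed compact set. By the continuity of $\zeta_\theta$ and Lemma A.1(i), the third term of $e_N^j$ tends to $\|\beta-\zeta_0^j\|_{L^2(\nu_0)}\le\epsilon$. □

**Proof of Theorem 5.1** Let $\Omega_N=\{\|\hat\mu_{J_1}-\mu_0\|_{-s}\le\eta\}$. By Corollary 4.1, $\mathbb P(\Omega_N)\to1$. Put $R_0=\inf_{\sigma\in\mathfrak G}\|f_0\circ\sigma\|$.

On $\Omega_N$, all pairs $(\theta_0,f_0\circ\sigma)$ are admissible, so $\hat R\le R_0$. For large $N$, we also have $\hat R\ge R_0-1/2$ on $\Omega_N$. Otherwise, Proposition 5.1 and the lower semicontinuity of the norm would give some $\sigma$ with $\|f_0\circ\sigma\|\le R_0-1/2$.

Hence $\mathcal C_N$ contains a pair $(\theta_0,f_0\circ\sigma)$. On $\Omega_N$, it follows that
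$$e^j_N(\hat\psi^j;\theta_0,f_0)+\sqrt\Delta\,\|\hat\psi^j\|_s\le\mathcal E_N^j(\hat\psi^j). \tag{8.9}$$

On $\Omega_N$, every pair in $\mathcal C_N$ satisfies the constraints of Proposition 5.2 with $R=R_0+1$. Compare $\hat\psi^j$ with the fixed test function given there, and let $\epsilon\to0$. The right side of (8.9) tends to zero, uniformly on $\Omega_N$.

For a deterministic $\psi$, set
$$V_N(\psi)=\sqrt T\Big(\hat\mu_{J_2}(\psi)-\theta_0^j-\frac1{|J_2|}\int_{J_2}\langle\zeta_0^j(X_t),dB_t\rangle\Big).$$
By Theorem 4.1 and the Itô isometry,
$$\|V_N(\psi)\|_{L^2}\le C\big(e_N^j(\psi;\theta_0,f_0)+\sqrt\Delta\,\|\psi\|_s\big).$$
The function $\hat\psi^j$ depends only on the observations in $J_1$. So $V_N(\hat\psi^j)\to0$ in probability under the product of the laws of $(X,Y)$ on $J_1$ and on $J_2$.

By the Markov property, the true joint law has density $p_1(X_{T^{9/10}},X_{T^{9/10}+1})$ with respect to that product. Here $p_1$ is the time-one transition density relative to $\nu_0$. Under the product law, this variable is integrable and its distribution does not depend on $N$. Hence $V_N(\hat\psi^j)\to0$ in probability under the true law as well.

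Since $|J_2|/T\to1$, we obtain (5.3). The ergodic theorem and the martingale central limit theorem give the limit law. □

**Proof of Theorem 5.2** Under $\mathbb P_{N,h,v}$, the data are obtained by applying the fixed kernel $Q$ to $X'=\sigma_N(X)$. This diffusion has metric $g_0$ and drift
$$b_0+T^{-1/2}\beta_{h,v}+O(T^{-1}),\qquad\beta_{h,v}=h\cdot\partial_\kappa b_{\theta_0}+[b_0,v],$$
with a remainder of polynomial growth. Its initial law tends to $\nu_0$ in total variation.

By Girsanov's formula and the ergodic theorem, the log-likelihood ratio of $(X',Y)$ with respect to the true law is
$$\frac1{\sqrt T}\int_0^T\langle\beta_{h,v}(X'_t),dB_t\rangle-\frac12\int|\beta_{h,v}|^2d\nu_0+o_P(1).$$
Restrict $v$ to a complement of the kernel of $v\mapsto[b_0,v]$. This experiment is then locally asymptotically normal with nonsingular information. By (2.2), the efficient information for $h$ is $I(\theta_0)$. Estimators based on $Y$ are estimators in this experiment, so the Hájek–Le Cam minimax theorem (van der Vaart (1998), Chapter 8) gives the lower bound.

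By (5.3), (8.2) and Le Cam's third lemma, $\sqrt T(\hat\kappa_N-\kappa_0)-h$ converges to $\mathcal N(0,I(\theta_0)^{-1})$ under every $\mathbb P_{N,h,v}$. This gives equality. □

## Appendix

The first lemma collects standard facts. See Bogachev et al. (2015) for (i), where continuity follows from tightness, elliptic regularity and uniqueness. See Veretennikov (1987) for (ii) on $\mathbb R^d$; on a compact manifold, Doeblin's condition holds. Part (iii) follows from Itô's formula and the differentiability of stochastic flows (Kunita (1990)).

**Lemma A.1.** *Assume (A1).*

*(i) Each $L_\theta$ has a unique invariant probability. Its density is smooth and positive, and depends continuously on $\theta$ in $C^\infty_{\rm loc}$. In case (a), its moments of every order are bounded uniformly in $\theta$.*

*(ii) The process $X$ has transition densities and is exponentially strongly mixing. In particular,*
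$$|\operatorname{Cov}(u(X_0),u(X_t))|\le Ce^{-ct}\|u\|_{L^4(\nu_0)}^2.$$

*(iii) The operators $L_0$ and $P_t$ map bounded subsets of $\mathcal P$ into bounded subsets, uniformly in $t\le1$. For $u\in\mathcal P$, we have $\partial_tP_tu=P_tL_0u=L_0P_tu$, and $\|u(X_t)-u(X_0)\|_{L^q}\le C\sqrt t$ for $t\le1$.*

For $j>0$, $H^{-j}(D)$ denotes the dual of $H_0^j(D)$. Nečas's inequality (see Amrouche and Girault (1994)) states that, on a bounded Lipschitz domain of $\mathbb R^d$ and for every $j\in\mathbb Z$,
$$\|u\|_{H^j}\le C(\|\nabla u\|_{H^{j-1}}+\|u\|_{H^{j-1}}).$$
It implies the following classical form of Korn's inequality.

**Lemma A.2.** *For every domain $D$ and every $j\in\mathbb Z$,*
$$\|v\|_{H^j(D)}\le C\big(\|\operatorname{Lie}_vg_0\|_{H^{j-1}(D)}+\|v\|_{H^{j-1}(D)}\big).$$
*Consequently, $\mathcal K:\mathbb R^{d_1+d_2}\times H^j(D)\to H^{j-1}(D)$ has closed range. So does $(\mathcal K,\Lambda)$ for any bounded operator $\Lambda$ from the same space to a Banach space.*

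**Proof** By a partition of unity, we may work in a chart. Lower the index of $v$ and set $e_{ik}=\frac12(\partial_iv_k+\partial_kv_i)$. Then $\operatorname{Lie}_vg_0=2e$ up to terms of order zero, and
$$\partial_i\partial_lv_k=\partial_ie_{lk}+\partial_le_{ik}-\partial_ke_{il}. \tag{A.1}$$
Apply Nečas's inequality to $v$ and then to its first derivatives. This gives the estimate. The ranges are closed because the embedding $H^j(D)\subset H^{j-1}(D)$ is compact and $h$ is finite-dimensional. □
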